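\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{Data requirements of set-membership multi-step predictors for tube model predictive control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tube model predictive control (MPC) with multi-step predictors uses parameter sets that are identified separately for each prediction length $p$. We determine how fast these sets shrink with the number of samples $T$. We consider stable linear systems with independent uniform noise, exact noise bounds, and a random input that excites all states above the measurement noise level. A reverse water-filling formula bounds the radius of the sets from both sides. For almost every system with $n_x$ states, all measured with noise, and $n_w\geq1$ disturbances, the radius has order $T^{-1/(pn_w+n_x+1)}$ for fixed $p$. For the same systems, the best rate of any identification method with worst-case guarantees is $T^{-1/(n_w+n_x+1)}$. This rate is set by the free distance of a convolutional code and is attained by one-step identification. With measurement noise alone, the ranking is reversed: a length proportional to $\ln T$ attains the lower bound $1/T$ up to logarithmic factors, and no fixed length does.
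\end{abstract}

\section{Introduction}
Robust model predictive control (MPC) enforces constraints for every model in a given set, and hence its conservatism depends on the size of that set~\cite{lorenzen}. Set-membership estimation obtains such a set by discarding the models that contradict the data and the noise bounds~\cite{milanese}. Saccani, Ferrari-Trecate, Zeilinger and K\"ohler~\cite{saccani} proposed a homothetic tube MPC that uses sets of $p$-step predictors, identified directly in this way. Two arguments support this choice: direct identification is reported to give smaller error bounds~\cite[Rem.~1]{saccani}, and a long predictor of a stable system is contractive, so that a simple tube suffices~\cite[Sec.~IV]{saccani}. The controller, however, has to cope with the whole identified set. In this work, we ask how much data it takes to make this set small, and which prediction length uses the data best.

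\subsubsection*{Related work}
Set-membership identification of multi-step predictors was developed in~\cite{terzi19,lauricella,terzi22}, together with asymptotic convergence results. A robust MPC scheme for such predictors that is re-solved at every step can be found in~\cite{steffen}. The tutorial~\cite{koehler} observes that identification is simpler for state space models if there are only disturbances, and for long predictors if there is only measurement noise. For least-squares estimates, the two model structures are compared in~\cite{somalwar}.

The convergence rate of a set-membership estimate is known to depend on the probability that the noise comes close to its bound~\cite{bai,akcay,lu}. For one-step models with exact state measurements and disturbances that are uniform on a box, the rate is $1/T$~\cite{li}. This is minimax optimal and faster than least squares~\cite{zeng}. Nonlinear systems are treated in~\cite{musavi}, and convergence under measurement noise is studied in~\cite[Sec.~5.4]{lu}. To our knowledge, neither the dependence on the prediction length nor the optimal rate under combined disturbances and measurement noise has been determined.

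\subsubsection*{Contribution}
We answer both questions for stable systems with independent uniform noise, under an excitation condition. First, we bound the radius of the directly identified set from both sides by one explicit function of the noise coefficients (Thm.~\ref{th:direct}). Second, we consider the set of all systems that are consistent with the data, which is in general non-convex. If the measurements are noisy and the disturbance reaches all modes, the largest ball around the true system in this set has a radius of order $T^{-1/d}$, where $d$ is the free distance of a code defined by the system (Thm.~\ref{th:limit}). This limits every method with worst-case guarantees. Third, we evaluate these rates for almost every system (Thm.~\ref{th:main}, Tab.~\ref{tab:rates}). With disturbances, each additional prediction step worsens the exponent of direct identification, although the optimal exponent does not depend on $p$. Without disturbances, long predictors are nearly optimal. Finally, we show that the design in~\cite{saccani}, applied to directly identified long predictors without prior parameter bounds, can require a number of samples that is exponential in the time constant (Prop.~\ref{pr:infeasible}).

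\subsubsection*{Notation}
The $i$-th row of a matrix $A$ is $[A]_i$, its entries are $[A]_{ij}$, and $\mathbb{N}_a^b=\{a,\dots,b\}$. For random variables $R_T$ and numbers $a_T>0$, we write $R_T\lesssim a_T$ if for every $\delta>0$ there is a $C>0$ such that $\Prob(R_T\leq Ca_T)\geq1-\delta$ for all large $T$. The relation $\gtrsim$ is defined in the same way with $R_T\geq Ca_T$, and $\asymp$ means that both hold. Constants may depend on the system, but not on $T$. Euler's number is $\mathrm{e}$.

\section{Problem formulation}
The identification data $(u_k,y_k)$ are generated by
\begin{equation}\label{eq:sys}
x_{k+1}=Ax_k+Bu_k+Mw_k,\qquad y_k=x_k+\bar v\,v_k,
\end{equation}
with $x_k,v_k\in\R^{n_x}$, $u_k\in\R^{n_u}$ and $w_k\in\R^{n_w}$. The pair $(A,B)$ is unknown, while $M$ and $\bar v\geq0$ are known. We refer to the entries of $w_k$ and $v_k$ as \emph{noise samples} and call them admissible if they lie in $[-1,1]$. Exact state measurements correspond to $\bar v=0$, and the absence of disturbances to $n_w=0$.

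\begin{assumption}[Experiment]\label{as:exp}
The spectral radius $\rho$ of $A$ satisfies $\rho<1$. For some $\bar u>0$, the entries of $w_k$, $v_k$ and $u_k/\bar u$, $k\in\mathbb{Z}$, are independent and uniform on $[-1,1]$. The state is the bounded solution of~\eqref{eq:sys}.
\end{assumption}

We fix a deterministic bound $\bar b$ on $\|x_k\|_\infty$, $\|y_k\|_\infty$ and $\|u_k\|_\infty$. The next condition is needed only for upper bounds.

\begin{assumption}[Excitation]\label{as:exc}
The pair $(A,B)$ is controllable and $8\sqrt{n_x}\,\bar v\leq\sigma$, where $\sigma>0$ is given by
\[
\sigma^2=\frac{\bar u^2}{3}\min\Big\{1,\lambda_{\min}\Big(\sum_{l=0}^{n_x-1}A^lB(A^lB)^\top\Big)\Big\}.
\]
\end{assumption}

The $p$-step predictor of~\eqref{eq:sys} is the matrix
\[
[\bar A\ \ \bar B]=\Pi_p(A,B):=[A^p\ \ A^{p-1}B\ \cdots\ B].
\]
For a direction $c\in\R^{n_x}$, it holds that $c^\top y_{k+p}=\theta^{*\top}\varphi_k+\xi_k$, with $\theta^{*\top}=c^\top\Pi_p(A,B)$, the regressor $\varphi_k=(y_k,u_k,\dots,u_{k+p-1})$ of dimension $D=n_x+pn_u$, and the residual
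\begin{equation}\label{eq:res}
\xi_k=\sum_{l=0}^{p-1}c^\top A^lMw_{k+p-1-l}+\bar v\,c^\top(v_{k+p}-A^pv_k).
\end{equation}
Let $h_1,\dots,h_\nu$ be the absolute values of the nonzero coefficients of the noise samples in~\eqref{eq:res}. We only consider directions with $\nu\geq1$. The smallest valid bound on $|\xi_k|$ is $\varepsilon=\sum_jh_j$. Given a valid bound $\hat\varepsilon\geq\varepsilon$, direct identification returns
\begin{equation}\label{eq:fps}
\Theta(\hat\varepsilon)=\{\theta\ |\ |c^\top y_{k+p}-\theta^\top\varphi_k|\leq\hat\varepsilon,\ k\in\mathbb{N}_0^{T-1}\}.
\end{equation}
Taking the $n_x$ unit vectors for $c$ yields one set for each row of $[\bar A\ \bar B]$. Boxes around sets of this type are the parameter sets suggested in~\cite[Rem.~1]{saccani}. We denote by $r_p(T)$ the supremum of $\|\theta-\theta^*\|_2$ over these $n_x$ sets in the most favorable case $\hat\varepsilon=\varepsilon$.

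As a benchmark, let $\mathcal F_T$ be the set of all pairs $(A',B')$ that reproduce $y_0,\dots,y_T$ from $u_0,\dots,u_{T-1}$, for some initial state and some admissible noise. We define
\[
r_p^\star(T)=\sup_{(A',B')\in\mathcal F_T}\max_i\big\|[\Pi_p(A',B')-\Pi_p(A,B)]_i\big\|_2 .
\]

\begin{remark}\label{rem:guaranteed}
Call an identification method \emph{guaranteed} if its output contains the true predictor for every system, initial state and admissible noise. This is what deterministic constraint satisfaction relies on. The output of such a method must contain $\Pi_p(\mathcal F_T)$. Hence, $r_p^\star(T)$ is the smallest radius that a guaranteed method can achieve, regardless of computational cost.
\end{remark}

\begin{problem}
Determine how $r_p(T)$ and $r_p^\star(T)$ depend on $p$ and $T$, and find the lengths $p$ for which direct identification has the optimal rate.
\end{problem}

\section{Convergence rates of the parameter sets}
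We first study the sets~\eqref{eq:fps} in Sec.~\ref{ss:direct} and then the benchmark $\mathcal F_T$ in Sec.~\ref{ss:limit}. Sec.~\ref{ss:compare} compares the two and derives a consequence for the MPC design.

\subsection{Directly identified predictors}\label{ss:direct}
A constraint in~\eqref{eq:fps} passes close to $\theta^*$ only if $|\xi_k|$ is close to $\varepsilon$. This requires all noise samples with a large coefficient to be almost extreme at once. To quantify this, for real $T\geq1$ let $\mu\in(0,\max_jh_j]$ be the unique solution of
\begin{equation}\label{eq:level}
\prod_{j=1}^\nu\max\{1,h_j/\mu\}=T,
\end{equation}
and define
\begin{equation}\label{eq:psi}
\Psi(T)=\sum_{j=1}^\nu\min\{h_j,\mu\},\qquad \nu_T=\frac{\Psi(T)}{\mu}\geq1 .
\end{equation}
This is the reverse water-filling formula of rate-distortion theory~\cite[Ch.~10]{cover}, where a budget of $\ln T$ is shared among the noise samples. If $T$ is so large that $\mu\leq\min_jh_j$, then
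\begin{equation}\label{eq:fixed}
\Psi(T)=\nu\,(h_1\cdots h_\nu)^{1/\nu}\,T^{-1/\nu}.
\end{equation}

\begin{lemma}\label{le:tail}
Let $\xi$ be a linear combination of independent variables, uniform on $[-1,1]$, with coefficients of absolute values $h_1,\dots,h_\nu>0$, and let $\varepsilon=\sum_jh_j$. For all $T\geq1$ and $\alpha>0$,
\begin{subequations}
\begin{align}
\Prob(\xi\geq\varepsilon-2\Psi(T))&\geq1/T,\label{eq:tail1}\\
\Prob(\xi\geq\varepsilon-\alpha\Psi(T))&\leq(\mathrm{e}\alpha/2)^{\nu_T}/T.\label{eq:tail2}
\end{align}
\end{subequations}
\end{lemma}
\begin{IEEEproof}
We can write $\varepsilon-\xi=2\sum_jh_js_j$, where the $s_j$ are independent and uniform on $[0,1]$. By~\eqref{eq:level}, the event that $h_js_j\leq\mu$ for all $j$ has probability $1/T$. On this event $\sum_jh_js_j\leq\Psi(T)$, which gives~\eqref{eq:tail1}.

For $z>0$, let $\phi(z)=\E\exp(-zs_1)\leq1/z$. Jensen's inequality yields $\phi(tz)\leq\phi(z)^t\leq z^{-t}$ for $t\in[0,1]$. We use the first bound if $h_j\geq\mu$ and the second one otherwise:
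\[
\phi(zh_j/\mu)\leq\min\{1,\mu/h_j\}\,z^{-\min\{1,h_j/\mu\}} .
\]
The product of the right-hand sides is $z^{-\nu_T}/T$. For $z=2/\alpha$, the event in~\eqref{eq:tail2} is $z\sum_jh_js_j/\mu\leq\nu_T$. By Markov's inequality, its probability is at most $\mathrm{e}^{\nu_T}z^{-\nu_T}/T$.
\end{IEEEproof}

The following theorem shows that $\Psi$ governs the size of~\eqref{eq:fps}. The proof of part (b) adapts the blocking and covering argument used for one-step models in~\cite{li}.

\begin{theorem}[Direct identification]\label{th:direct}
Let Assumption~\ref{as:exp} hold, $p\geq1$ and $\delta\in(0,1)$.

(a) Let $\alpha=(2/\mathrm{e})(\delta/2)^{1/\nu_T}\geq\delta/\mathrm{e}$. With probability at least $1-\delta$, for all $\hat\varepsilon\geq\varepsilon$ the set $\Theta(\hat\varepsilon)$ contains every $\theta$ with
\begin{equation}\label{eq:inner}
\|\theta-\theta^*\|_1\leq\big(\hat\varepsilon-\varepsilon+\alpha\Psi(T)\big)/\bar b .
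\end{equation}

(b) Let also Assumption~\ref{as:exc} hold and $T\geq\kappa$, where
\[
\kappa=11(n_x+p+1)\big(D\ln(1+16\bar b\sqrt D/\sigma)+\ln(1/\delta)\big).
\]
With probability at least $1-\delta$, for all $\hat\varepsilon\geq\varepsilon$ and $\theta\in\Theta(\hat\varepsilon)$,
\begin{equation}\label{eq:outer}
\|\theta-\theta^*\|_2\leq4\big(\hat\varepsilon-\varepsilon+2\Psi(T/\kappa)\big)/\sigma .
\end{equation}
\end{theorem}
\begin{IEEEproof}
\textit{Inner bound:} By~\eqref{eq:tail2}, symmetry and a union bound, $|\xi_k|\leq\varepsilon-\alpha\Psi(T)$ holds for all $k\in\mathbb{N}_0^{T-1}$, except with probability at most $2(\mathrm{e}\alpha/2)^{\nu_T}=\delta$. The claim follows from $|(\theta-\theta^*)^\top\varphi_k|\leq\bar b\|\theta-\theta^*\|_1$.

\textit{Outer bound, one direction:} Let $\varphi_k^0=(x_k,u_k,\dots,u_{k+p-1})$ and fix a unit vector $q\in\R^D$. Let $E_k$ be the event that, for some sign $s\in\{-1,1\}$,
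\[
s\,q^\top\varphi^0_k\geq\sigma/2\quad\text{and}\quad s\,\xi_k\geq\varepsilon-2\Psi(T/\kappa).
\]
Let $\mathcal G_k$ be generated by all inputs and noise samples at times before $k-n_x$. We have $q^\top\varphi_k^0=Z+Z'$, where $Z$ is a linear form in $u_{k-n_x},\dots,u_{k+p-1}$ and $Z'$ is determined by $\mathcal G_k$ and $w_{k-n_x},\dots,w_{k-1}$.

The variable $Z$ is symmetric and independent of $(\mathcal G_k,Z')$, with $\E Z^2\geq\sigma^2$ and $\E Z^4\leq3(\E Z^2)^2$. The Paley--Zygmund inequality gives $\Prob(|Z|\geq\sigma/2)\geq3/16$, and by symmetry $\Prob(|Z+Z'|\geq\sigma/2\,|\,\mathcal G_k)\geq3/32$. The residual $\xi_k$ is symmetric and independent of $(\mathcal G_k,\varphi_k^0)$. Thus,~\eqref{eq:tail1} implies
\[
\Prob(E_k\,|\,\mathcal G_k)\geq\frac{3\kappa}{32T}\geq\frac{\kappa}{11T}.
\]
With $L=n_x+p+1$, the event $E_k$ belongs to $\mathcal G_{k+L}$, and $\mathbb{N}_0^{T-1}$ contains at least $T/L$ multiples of $L$. Hence, the probability that no $E_k$ with $k\in\mathbb{N}_0^{T-1}$ occurs is at most $\exp(-\kappa/(11L))$.

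\textit{Outer bound, all directions:} The unit sphere has a net of mesh $\sigma/(8\bar b\sqrt D)$ with at most $(1+16\bar b\sqrt D/\sigma)^D$ points. By the choice of $\kappa$, with probability at least $1-\delta$ some $E_k$ occurs for every point of the net. Let $\theta\in\Theta(\hat\varepsilon)$, $\theta\neq\theta^*$, and $q'=(\theta^*-\theta)/\|\theta^*-\theta\|_2$. Take $k$ and $s$ for the net point closest to $q'$. Since $\|\varphi_k^0\|_2\leq\bar b\sqrt D$ and $\|\varphi_k-\varphi_k^0\|_2\leq\sigma/8$, we get $s\,q'^\top\varphi_k\geq\sigma/4$. Therefore,
\[
\hat\varepsilon\geq s\xi_k+s(\theta^*-\theta)^\top\varphi_k\geq\varepsilon-2\Psi(T/\kappa)+\tfrac{\sigma}{4}\|\theta-\theta^*\|_2,
\]
which is~\eqref{eq:outer}.
\end{IEEEproof}

\subsection{A limit for all guaranteed methods}\label{ss:limit}
The set~\eqref{eq:fps} tests one particular combination of the data, and a different combination could be more informative. Every finitely supported sequence $\lambda_k\in\R^{n_x}$, $k\in\mathbb{Z}$, defines a parity relation, in the terminology of fault detection~\cite{chow}:
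\begin{multline}\label{eq:parity}
\sum_k\lambda_k^\top(y_{k+1}-Ay_k-Bu_k)\\
=\sum_k\big((M^\top\lambda_k)^\top w_k+\bar v(\lambda_{k-1}-A^\top\lambda_k)^\top v_k\big).
\end{multline}
The \emph{weight} of $\lambda$ is the total number of nonzero entries of
\[
g_k(\lambda)=(M^\top\lambda_k,\ \lambda_{k-1}-A^\top\lambda_k),\qquad k\in\mathbb{Z}.
\]
Let $d\geq1$ be the smallest weight of a nonzero finitely supported sequence. The sequences $g(\lambda)$ form a real convolutional code, and $d$ is its free distance, cf.~\cite{rosenthal}.

A \emph{position} is a pair $(k,j)$ with $j\in\mathbb{N}_1^{n_w+n_x}$. It labels an entry of $(w_k,v_k)$, or of any other sequence of that dimension. The next proposition shows that a model error can be absorbed by the noise without altering a prescribed sparse set of samples.

\begin{proposition}[Absorbing model errors]\label{pr:repair}
Let $(A,M)$ be controllable and $R=dn_x$. There is a constant $C_0$ with the following property. Let $S$ be a set of positions with at most $d-1$ elements in any $2R+1$ consecutive times. Then there is a linear map from finitely supported sequences $f_k\in\R^{n_x}$ to sequences $(\omega_k,\zeta_k)\in\R^{n_w+n_x}$ that vanish on $S$ and satisfy
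\begin{equation}\label{eq:repair}
\zeta_{k+1}-A\zeta_k-M\omega_k=f_k,\qquad k\in\mathbb{Z},
\end{equation}
and $\sup_k\|(\omega_k,\zeta_k)\|_\infty\leq C_0\sup_k\|f_k\|_\infty$.
\end{proposition}
\begin{IEEEproof}
First, let $f_k=0$ for $k\neq0$. We claim that~\eqref{eq:repair} has a solution that vanishes on $S$ and for $|k|>R$. This is a finite linear system, with equations $k=-R-1,\dots,R$. If it has no solution, there are multipliers $\lambda_{-R-1},\dots,\lambda_R$ that annihilate the left-hand sides and satisfy $\lambda_0^\top f_0\neq0$. Up to sign, the coefficient of $(\omega_k,\zeta_k)$ in this combination is $g_k(\lambda)$. Hence, for $|k|\leq R$, the nonzero entries of $g_k(\lambda)$ lie in $S$.

Split the times $1,\dots,R$ into $d$ blocks of length $n_x$. One block contains no element of $S$. Let $k^+$ be its last time. In this block, $M^\top\lambda_k=0$ and $\lambda_{k-1}=A^\top\lambda_k$, so that
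\[
\lambda_{k^+}^\top A^lM=0,\qquad l\in\mathbb{N}_0^{n_x-1}.
\]
Controllability gives $\lambda_{k^+}=0$. The same argument for the times $-R,\dots,-1$ yields $k^-<0$ with $\lambda_{k^-}=0$.

Let $\lambda'$ agree with $\lambda$ for $k^-\leq k\leq k^+$ and vanish elsewhere. Then $g_k(\lambda')=g_k(\lambda)$ for $k^-<k\leq k^+$, and $g_k(\lambda')=0$ for all other $k$. Thus, $\lambda'$ has weight at most $d-1$, although $\lambda'_0\neq0$. This contradicts the definition of $d$ and proves the claim.

Only finitely many patterns of $S$ can occur in $|k|\leq R$. Fix a linear solution map for each of them, and let $C_1$ bound their norms. For general $f$, we apply this construction at every time and add the solutions. At most $2R+1$ of them overlap at any time, so we can take $C_0=(2R+1)C_1$.
\end{IEEEproof}

\begin{theorem}[Consistent systems]\label{th:limit}
Let Assumption~\ref{as:exp} hold, let $\bar v>0$, and let $(A,M)$ be controllable. The supremum $\varrho(T)$ of the radii of the balls around $(A,B)$ that are contained in $\mathcal F_T$ satisfies
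\[
\varrho(T)\asymp T^{-1/d}.
\]
\end{theorem}
\begin{IEEEproof}
\textit{Lower bound:} Fix $\delta\in(0,1)$ and let
\[
N=(2R+1)(n_w+n_x),\qquad\eta=\big(\delta/(T+1)\big)^{1/d}/N .
\]
Let $S$ consist of the positions with time in $\mathbb{N}_0^T$ whose noise sample exceeds $1-\eta$ in absolute value. Each of these positions belongs to $S$ independently with probability $\eta$. If $2R+1$ consecutive times contain $d$ elements of $S$, then so does a window of this length that starts in $\mathbb{N}_0^T$. This has probability at most $(T+1)(N\eta)^d=\delta$. In the following, we exclude this event, so that Proposition~\ref{pr:repair} applies.

Let the induced $\infty$-norm of $[\tilde A\ \tilde B]$ be at most $t\leq1/(2C_0)$. Consider the equations
\[
f_k=\tilde A(x_k+\zeta_k)+\tilde Bu_k,\qquad k\in\mathbb{N}_0^{T-1},
\]
where $f_k=0$ at all other times and $(\omega,\zeta)$ is the image of $f$ under the map of Proposition~\ref{pr:repair}. The right-hand side is a contraction in $f$ with factor $1/2$. Thus, there is a solution, and it satisfies $\sup_k\|f_k\|_\infty\leq2t\bar b$. Define
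\[
x_k'=x_k+\zeta_k,\quad w_k'=w_k+\omega_k,\quad v_k'=v_k-\zeta_k/\bar v .
\]
By~\eqref{eq:repair}, these sequences satisfy~\eqref{eq:sys} for the pair $(A+\tilde A,B+\tilde B)$ and the recorded data. The noise samples in $S$ are unchanged. All others have a margin of $\eta$ and change by at most $2C_0t\bar b\max\{1,1/\bar v\}$. The new noise is therefore admissible if $t$ is a sufficiently small constant multiple of $\eta$.

\textit{Upper bound:} Let $\lambda$ have weight $d$ and support in $\mathbb{N}_0^{L-1}$ for some $L$, with $\lambda_0\neq0$. Denote the right-hand side of~\eqref{eq:parity} by $\xi$, and let $\varepsilon$ and $\Psi$ refer to its $d$ coefficients. Let $B'=B+t\lambda_0[1\ 0\ \cdots\ 0]$ with $t>0$. If $(A,B')\in\mathcal F_T$, then~\eqref{eq:parity} for this pair implies
\[
\xi-tZ\leq\varepsilon,\qquad Z=\sum_k\lambda_k^\top\lambda_0\,[u_k]_1,
\]
and the same holds for every time shift of $\lambda$ within the record.

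The variable $Z$ is independent of $\xi$, and there is a $z_0>0$ with $\Prob(Z\leq-z_0)\geq1/4$. By~\eqref{eq:tail1}, for $T\geq\kappa'$ the event $\{Z\leq-z_0,\ \xi\geq\varepsilon-2\Psi(T/\kappa')\}$ has probability at least $\kappa'/(4T)$. Shifts by multiples of $L+1$ give at least $\lfloor T/(L+1)\rfloor$ independent copies of it. For a large constant $\kappa'$ and all large $T$, one of them occurs with probability at least $1-\delta$. Then $t\leq2\Psi(T/\kappa')/z_0$, and~\eqref{eq:fixed} with $\nu=d$ completes the proof.
\end{IEEEproof}

\begin{remark}\label{rem:input}
Theorem~\ref{th:direct}(a) and the lower bound in Theorem~\ref{th:limit} use the input only through $\bar b$. They hold for every experiment that respects this bound, including closed-loop and adaptive ones.
\end{remark}

\subsection{Choice of the prediction length}\label{ss:compare}
The exponents $\nu$ and $d$ take the same values for almost all systems. The following result is proved in Appendix~\ref{ap:generic}.

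\begin{proposition}[Generic systems]\label{pr:generic}
For Lebesgue almost every $(A,M)$, the following hold:
\begin{itemize}
\item[G1)] All entries of $A^{l+1}$ and $A^lM$, $l\geq0$, are nonzero.
\item[G2)] $|[A^lM]_{ij}|^{1/l}\to\rho$ as $l\to\infty$, for all $i,j$.
\item[G3)] Any $n_x$ of the columns of $M,AM,A^2M,\dots$ are linearly independent.
\item[G4)] $d=n_w+n_x+1$.
\end{itemize}
\end{proposition}

By G1, $A$ is not nilpotent. For stable $A$, we can thus define
\[
\gamma=\ln(1/\rho),\qquad t_T=\sqrt{2\gamma\ln T/n_w}\quad(\text{if }n_w\geq1),
\]
where $1/\gamma$ is the time constant of the system. We can now state the main result, which is summarized in Tab.~\ref{tab:rates}.

\begin{theorem}[Rates]\label{th:main}
Let Assumptions~\ref{as:exp} and~\ref{as:exc} and G1--G4 hold. Unless stated otherwise, $p\geq1$ is fixed.

(i) If $\bar v=0$ and $1\leq n_w\leq n_x$, then
\[
r_p(T)\asymp T^{-1/(pn_w)},\qquad r_p^\star(T)\asymp T^{-1}.
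\]

(ii) If $\bar v>0$ and $n_w\geq1$, then
\[
r_p(T)\asymp T^{-\frac{1}{pn_w+n_x+1}},\qquad r_p^\star(T)\asymp T^{-\frac1{n_w+n_x+1}}.
\]

(iii) If $\bar v>0$ and $n_w=0$, then $r_p(T)\asymp T^{-1/(n_x+1)}$ and $r_p^\star(T)\gtrsim T^{-1}$. For $p=\lceil2\ln T/\gamma\rceil$, it holds that $r_p(T)\lesssim(\ln T)^3/T$.

(iv) Let $n_w\geq1$, and let $p$ depend on $T$ with $p\geq2t_T/\gamma$ and $\ln p=o(\ln T)$. Then $\ln r_p(T)/t_T\to-1$ in probability.

The bounds on $r_p^\star$ are uniform in $p$. The lower bounds on $r_p^\star$ remain valid if $\mathcal F_T$ is restricted to $A'=A$.
\end{theorem}
\begin{IEEEproof}
\textit{Direct sets, fixed $p$:} By G1, every row has $\nu=pn_w$ if $\bar v=0$, and $\nu=pn_w+n_x+1$ if $\bar v>0$. The rates follow from Theorem~\ref{th:direct},~\eqref{eq:fixed} and a union bound over the rows.

\textit{Direct sets, growing $p$:} In (iii), one coefficient in~\eqref{eq:res} equals $\bar v$. The other $n_x$ coefficients are bounded by some $h'=O(\|A^p\|)=O(\mathrm{e}^{-\gamma p/2})=O(1/T)$. By~\eqref{eq:level}, the level $\mu$ that belongs to $T/\kappa$ is at most $\max\{\bar v\kappa/T,h'\}$. Since $\Psi\leq(n_x+1)\mu$ and $\kappa=O((\ln T)^3)$, the claim follows from~\eqref{eq:outer}. For (iv), Appendix~\ref{ap:long} shows that $\ln\Psi(T)=-(1+o(1))t_T$, uniformly in $p\geq2t_T/\gamma$. As $\ln\kappa=o(\ln T)$, the same expression holds for $\ln\Psi(T/\kappa)$, and we apply~\eqref{eq:inner} and~\eqref{eq:outer}.

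\textit{Lower bounds on $r_p^\star$:} The last block of $\Pi_p(A,B')$ is $B'$. It thus suffices to find $(A,B')\in\mathcal F_T$ with $\|B'-B\|$ of the stated order. In (ii), this follows from Theorem~\ref{th:limit}, G3 and G4. In the other cases, with probability at least $1-\delta$ all noise samples in the record have a distance of at least $\eta=\delta/((T+1)(n_w+n_x))$ from $\pm1$. In (i), we take $B'=B+M\Delta$ and $w_k'=w_k-\Delta u_k$. In (iii), we take $B'=B+\Delta$ and $v_k'=v_k-\zeta_k/\bar v$, where $\zeta_0=0$ and $\zeta_{k+1}=A\zeta_k+\Delta u_k$. Both choices reproduce the data. Since $u$ is bounded and $\rho<1$, the new noise is admissible for all $\Delta$ whose norm is at most a small constant multiple of $\eta$.

\textit{Upper bounds on $r_p^\star$:} There are $\rho'<1$ and an induced norm such that $\|A'\|\leq\rho'$ for all $A'$ near $A$. Then $\|A'^l-A^l\|\leq l\rho'^{\,l-1}\|A'-A\|$. Summing over the blocks shows that $\Pi_p$ is Lipschitz at $(A,B)$ with a constant independent of $p$. It remains to bound $r_1^\star(T)$, so let $(A',B')\in\mathcal F_T$.

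In (i), $M$ has full column rank by G3. Hence, there is a basis $c_1,\dots,c_{n_x}$ such that each $M^\top c_j$ has exactly one nonzero entry. The vector $[A'\ B']^\top c_j$ lies in $\Theta(\varepsilon)$ for $p=1$ and $c=c_j$, where $\nu=1$. Thus,~\eqref{eq:outer} gives the rate $1/T$.

In (ii), let $\theta^\top$ be the $i$-th row of $[A'\ B']$. Its one-step residuals are bounded by
\[
\|[M]_i\|_1+\bar v+\bar v\|[A']_i\|_1\leq\varepsilon+\tfrac\sigma8\|\theta-\theta^*\|_2=:\hat\varepsilon,
\]
where we used Assumption~\ref{as:exc}. Since~\eqref{eq:outer} holds for all $\hat\varepsilon$ at once, we obtain $\|\theta-\theta^*\|_2\leq16\Psi(T/\kappa)/\sigma$, with $p=1$ and $\nu=n_w+n_x+1$.
\end{IEEEproof}

The bounds $\varepsilon$ do not depend on $B$. By the last sentence of Theorem~\ref{th:main}, the lower bounds therefore also apply to methods that know all of them exactly. The rate $1/T$ in (i) is essentially known~\cite{li,zeng} and is included for comparison.

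\begin{table}[t]
\caption{Rates of Theorem~\ref{th:main}. The first row assumes $n_w\leq n_x$. In the last row, the best rate is attained up to a factor $(\ln T)^3$.}
\label{tab:rates}
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|c|c|c|c|}
\hline
Noise & Direct, fixed $p$ & Best rate & Attained with\\
\hline
$w$ only & $T^{-\frac1{pn_w}}$ & $T^{-1}$ & $p=1$, suitable $c$\\
\hline
$w$ and $v$ & $T^{-\frac1{pn_w+n_x+1}}$ & $T^{-\frac1{n_w+n_x+1}}$ & $p=1$\\
\hline
$v$ only & $T^{-\frac1{n_x+1}}$ & $T^{-1}$ & $p=\lceil2\ln T/\gamma\rceil$\\
\hline
\end{tabular}
\end{table}

Slow convergence can prevent the MPC design altogether. The terminal cost condition in~\cite[Sec.~III-C]{saccani} requires a gain $K$ such that $\bar A+\bar BK$ is Schur stable for all predictors in the parameter set.

\begin{proposition}[Infeasibility of the design]\label{pr:infeasible}
Let Assumption~\ref{as:exp} hold with $\bar v=0$, and let $\Sigma_i=\E[x_k]_i^2>0$. Let the rows of $[\bar A\ \bar B]$ range independently over the sets~\eqref{eq:fps} with any valid bounds, and let $\varepsilon_i$ be the exact bound for row $i$. The probability that a robustly stabilizing gain $K$ exists is at most
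\begin{equation}\label{eq:infeasible}
4T\sum_{i=1}^{n_x}\exp\big(-\varepsilon_i^2/(4\Sigma_i)\big).
\end{equation}
\end{proposition}
\begin{IEEEproof}
The residual $\xi_k$ of row $i$ is independent of $x_k$. Its variance is at most $\Sigma_i$, since it is an independent summand of $[x_{k+p}]_i$. Thus, $\xi_k\pm[x_k]_i$ is a sum of independent centered uniform variables with total variance at most $2\Sigma_i$. From $\sinh(z)/z\leq\exp(z^2/6)$ and the Chernoff bound, we get
\[
\Prob(|\xi_k\pm[x_k]_i|>\varepsilon_i)\leq2\exp(-\varepsilon_i^2/(4\Sigma_i)).
\]
Outside an event of probability at most~\eqref{eq:infeasible}, both predictors $\Pi_p(A,B)\pm[I\ \ 0]$ therefore belong to the parameter set. For any $K$, let $z$ be an eigenvalue of the true closed-loop matrix. The two predictors give the eigenvalues $z+1$ and $z-1$, and one of these has modulus at least one.
\end{IEEEproof}

For the scalar system $x_{k+1}=ax_k+u_k+w_k$ with $a\in(0,1)$ and $\bar u=1$, the bound~\eqref{eq:infeasible} equals
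\begin{equation}\label{eq:scalar}
4T\exp\Big(-\frac{3(1+a)(1-a^p)^2}{8(1-a)}\Big).
\end{equation}
If $p$ is long enough that $a^p\leq1/2$, feasibility with probability $1/2$ thus requires $T\geq\frac18\exp(3/(32(1-a)))$.

\section{Discussion}
We now relate these results to the MPC scheme in~\cite{saccani} and to existing results on identification.

\subsubsection*{Conservatism}
The homothetic tube accounts for the parameter set exactly~\cite[Prop.~1]{saccani}. For a state and input sequence $\varphi$, the uncertainty widens the prediction of a row by $\max_\theta(\theta-\theta^*)^\top\varphi$. By~\eqref{eq:inner}, this is at least $\alpha\Psi(T)\|\varphi\|_\infty/\bar b$, so the lower bounds carry over to the tube.

There is no conflict with~\cite[Thm.~1]{terzi22}, which favors direct predictors over iterated ones. That result compares two nominal predictors on the same $p$-step parameter set, whereas we compare the sets themselves.

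The loss is also not caused by bounding each row separately. Let $\bar v=0$ and $pn_w\geq n_x$, and suppose that the vector residual is constrained to its exact range $\bigoplus_{l<p}A^lM[-1,1]^{n_w}$. This polytope is an intersection of finitely many slabs, and under G3 each normal $c$ has $\nu\geq pn_w-n_x+1$. Applying Theorem~\ref{th:direct}(a) to each slab shows that the radius is still $\gtrsim T^{-1/(pn_w-n_x+1)}$.

Theorem~\ref{th:main}(ii) also limits the advantage of set-membership estimation found in~\cite{li,zeng}. For generic systems with disturbances, any level $\bar v>0$ of measurement noise reduces the best guaranteed rate to $T^{-1/(n_w+n_x+1)}$. This is slower than the usual rate $T^{-1/2}$ of statistical errors-in-variables estimators~\cite{soederstroem}, whose confidence sets are valid only with high probability.

\subsubsection*{Computational complexity}
With disturbances, the optimal rate does not require computing $\mathcal F_T$. Given the exact one-step bounds, $2n_x(n_x+n_u)$ linear programs yield a box for $(A,B)$. Interval arithmetic then gives boxes for $\Pi_p$ and for the matrices $A^lM$ that define the disturbance sets. For fixed $p$, this preserves the rate, although its constant may grow with $p$. The resulting sets have the form required in~\cite{saccani}. Hence, the multi-rate tube can be retained, and only the identification step changes.

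\subsubsection*{Limitations}
The model structure is assumed to be correct, so we do not address the benefit of long predictors under misspecification~\cite{somalwar}. The exponents are asymptotic: a coefficient $h_j$ enters~\eqref{eq:level} only once $\mu<h_j$, and weak noise sources thus affect the rate late. Sparse systems may violate G1--G4, in which case Theorems~\ref{th:direct} and~\ref{th:limit} apply, under their hypotheses, with the actual values of $\nu$ and $d$. Prior parameter bounds, such as the decay bounds in~\cite{lauricella}, do not change the rates for fixed $p$ if the true parameters lie in their interior. They can, however, prevent the infeasibility in Proposition~\ref{pr:infeasible}.

\section{Numerical example}
The following numbers are evaluations of the above formulas and involve no simulation. The example in~\cite[Sec.~V]{saccani} has one disturbance, $p=10$, and dominant poles of modulus $\mathrm{e}^{-0.08}$. We consider a scalar system with this pole, $n_w=1$ and $\bar v=0$. Tab.~\ref{tab:example} lists the ratio $\Psi(T)/\varepsilon$. For $p=10$, a thousand times more data only halves it.

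The table also indicates how far the observed residuals stay from their bound. Take $p=10$ and $T=10^3$, for which $\nu_T=10$. By~\eqref{eq:tail2} with $\alpha=1/2$, all residuals $|\xi_k|$ are below $0.76\,\varepsilon$ with probability above $0.95$. A bound estimated by minimizing the largest residual then has to be inflated by more than $30\%$ to be valid.

\begin{table}[t]
\caption{The ratio $\Psi(T)/\varepsilon$ for a scalar system with $A=\mathrm{e}^{-0.08}$.}
\label{tab:example}
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$T$ & $p=1$ & $p=2$ & $p=5$ & $p=10$ & $p=50$\\
\hline
$10^3$ & $10^{-3}$ & $3.2\cdot10^{-2}$ & $0.25$ & $0.49$ & $0.71$\\
\hline
$10^6$ & $10^{-6}$ & $1.0\cdot10^{-3}$ & $0.063$ & $0.24$ & $0.55$\\
\hline
$10^9$ & $10^{-9}$ & $3.2\cdot10^{-5}$ & $0.016$ & $0.12$ & $0.45$\\
\hline
\end{tabular}
\end{table}

\subsubsection*{Comparison to one-step identification}
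Consider $x_{k+1}=0.99x_k+u_k+w_k$ with $\bar u=1$ and $\bar v=0$. For every $p\geq100$, the bound~\eqref{eq:scalar} is below $4T\mathrm{e}^{-29.9}$. Even with $T=10^9$, the directly identified set admits a robustly stabilizing gain with probability less than $10^{-3}$.

For $p=1$, we have $\bar b=200$, $\sigma^2=1/3$, and $\kappa<820$ for $\delta=10^{-3}$. With $T=2\cdot10^6$, Theorem~\ref{th:direct}(b) gives $r_1(T)<0.006$ with probability at least $0.999$. All systems in the one-step set are then stable, and $K=0$ stabilizes their $p$-step predictors for every $p$.

\section{Conclusion}
We have determined the convergence rates of set-membership multi-step predictors for generic stable systems with uniform noise and sufficient excitation, and compared them with the limit for all guaranteed methods. With disturbances, one-step identification followed by propagation has the optimal rate, while direct identification becomes slower with each prediction step. With measurement noise alone, long direct predictors are optimal up to logarithmic factors. The exact rate of $r_p^\star$ for non-generic systems and the case of partial state measurements remain open.

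\appendices
\section{Proof of Proposition~\ref{pr:generic}}\label{ap:generic}
We use that the zero sets of countably many nonzero polynomials form a null set. For $n_w=0$, G2 and G3 are void.

\textit{G1:} Each entry is a polynomial in $(A,M)$ that is positive if $A$ and $M$ have positive entries.

\textit{G2:} Almost every $A$ is invertible and observable from each single coordinate, since a cyclic shift has these properties. Let $O$ be the observability matrix for coordinate $i$. The rows of $OA^l$ are $[A^l]_iA^j$, $j\in\mathbb{N}_0^{n_x-1}$, and hence $\|A^l\|\leq C\|[A^l]_i\|_2$ for some $C$. Gelfand's formula gives $\|[A^l]_i\|_2^{1/l}\to\rho$. In any fixed ball, the vectors $m$ with $|[A^l]_im|<l^{-2}\|[A^l]_i\|_2$ have measure $O(l^{-2})$. By the Borel--Cantelli lemma, almost every $m$ satisfies this inequality for only finitely many $l$. We apply this to the columns of $M$.

\textit{G3:} Take distinct $z_i>0$, $A=\mathrm{diag}(z_i^{n_w})$ and $[M]_{ij}=z_i^{j-1}$. Any $n_x$ of the columns form a generalized Vandermonde matrix with distinct exponents, which is nonsingular. Thus, each of these determinants is a nonzero polynomial.

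\textit{G4:} Let $n_e=n_w+n_x$. A sequence $\lambda$ whose only nonzero term is a coordinate vector has weight at most $n_e+1$.

For the converse, let $L\geq1$ and $\Gamma\in\R^{n_x\times(n_e+n_x)}$. Define $H_L(\Gamma)\in\R^{Ln_x\times(Ln_e+n_x)}$ as follows. Block row $k\in\mathbb{N}_0^{L-1}$ contains $\Gamma$ in the columns $kn_e+1,\dots,kn_e+n_e+n_x$, which we call its band, and is zero elsewhere. For $\Gamma=[-A\ \ M\ \ I]$, the vector $[\lambda_0^\top\cdots\lambda_{L-1}^\top]H_L(\Gamma)$ lists the entries of $g(\lambda)$ that can be nonzero. Hence, $d>n_e$ holds if, for every $L$, this matrix has full row rank after any $n_e$ columns are deleted.

Fix $L$ and the deleted columns. Multiplying $\Gamma$ from the left by an invertible matrix does not change the rank. It therefore suffices to find a maximal minor that is a nonzero polynomial in a general $\Gamma$. Indeed, this minor is then nonzero for some $\Gamma$ with an invertible last block, which can be normalized to $I$.

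A set of rows that meets $\ell\geq1$ block rows has at most $\ell n_x$ elements. Their bands cover at least $\ell n_e+n_x$ columns, of which at least $(\ell-1)n_e+n_x\geq\ell n_x$ remain. By Hall's theorem, all rows can be matched to distinct remaining columns within their bands. Both endpoints of the bands are nondecreasing in the row index, so exchanging the columns of two crossing pairs keeps the matching within the bands. Thus, the increasing matching onto the same columns also lies within the bands.

We now make its term in the determinant dominant, as in constructions of superregular matrices~\cite{almeida}. Set $[\Gamma]_{ij}=z^{(j-i)^2}$, and give row $i$ of block $k$ the label $a=kn_e+i$. The labels increase strictly with the row index, and the entry in a column $b$ of the band is $z^{(b-a)^2}$. By the rearrangement inequality, the increasing matching is the unique minimizer of $\sum(b-a)^2$. Its term cannot cancel, and the minor is a nonzero polynomial in $z$.\hfill$\blacksquare$

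\section{The function $\Psi$ for long predictors}\label{ap:long}
Let $n_w\geq1$ and $\rho<1$, assume G1 and G2, and fix a row $i$. With $z^+=\max\{z,0\}$, Equ.~\eqref{eq:level} reads
\[
F(\ln(1/\mu))=\ln T,\qquad F(t)=\sum_j(t+\ln h_j)^+ .
\]
For each $\eta\in(0,\gamma)$, there is a $C>0$ such that
\[
\big|\ln|[A^lM]_{ij}|+\gamma l\big|\leq\eta l+C\qquad\text{for all }l,j .
\]
The measurement noise has at most $n_x+1$ coefficients, which are bounded uniformly in $p$, so it contributes $O(t)$ to $F(t)$. For $t\geq C$ and $p\geq t/\gamma$, summing over $l$ gives
\[
\frac{n_w(t-C)^2}{2(\gamma+\eta)}\leq F(t)\leq\frac{n_w(t+C)^2}{2(\gamma-\eta)}+O(t).
\]
Since $\eta$ is arbitrary, $F(\beta t_T)=(\beta^2+o(1))\ln T$ for every fixed $\beta\in(0,2)$, uniformly in $p\geq2t_T/\gamma$. As $F$ is nondecreasing, this implies $\ln(1/\mu)=(1+o(1))t_T$.

Finally, for every $\eta\in(0,1)$,
\[
\mu\leq\Psi(T)\leq\mu^{1-\eta}\sum_jh_j^\eta .
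\]
The last sum is bounded uniformly in $p$, because the coefficients decay exponentially in $l$. Hence, $\ln\Psi(T)=-(1+o(1))t_T$, uniformly in $p\geq2t_T/\gamma$.\hfill$\blacksquare$

\end{document}
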